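# When a Local Minimizer Beats the Global One: Non-convex Supnorm Penalties in Multi-classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The supSCAD penalty selects variables in multi-classification by applying a concave function to the largest absolute coefficient of each predictor. It is computed by local linear approximation (LLA), which may miss the global minimum. In this paper, we ask which minimizer is the better selector when the number of classes $K$ is large. We answer the question for multinomial logistic regression with balanced Gaussian classes and identity covariance. For a variable that marks a single class, LLA started at the maximum likelihood estimator (MLE) returns the oracle estimator at the optimal order of signal strength. A global minimizer needs a squared signal that is larger by a factor of order at least $\sqrt{K/\log K}$, and LLA started at the origin loses a factor of order at least $K$. These losses hold for every concave function of the supnorm, however it is tuned. The reason is that the descent from the MLE performs a test of higher criticism type, whose boundary is the derivative of the penalty. Matching this derivative to the Gaussian tail gives a staircase penalty for which LLA is optimal, up to a constant factor, for every pattern of class effects simultaneously. It takes $O(\log\log K)$ steps, and no concave supnorm penalty achieves the same in $o(\log\log K)$ steps.

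**Keywords** *higher criticism; local linear approximation; logistic regression; SCAD; supnorm; variable selection*

## 1 Introduction

In a classification problem with many classes, a variable can be informative in very different ways. One gene may be strongly expressed in a single tumor subtype, while another varies slightly across all subtypes. The pattern is rarely known in advance, so a selection method should be sensitive to both extremes and to the cases between them.

Li and Zhang (2021) proposed the supSCAD penalty for variable selection in multi-classification. It composes the SCAD function of Fan and Li (2001) with the supnorm of the $K$ coefficients of each variable (Zhang et al., 2008). For fixed $K$, they showed that some local minimizer of the penalized multinomial likelihood has the oracle property. They compute the estimator by the local linear approximation (LLA; Zou and Li, 2008), started at the MLE, at a ridge estimator or at the origin, and they caution that the result need not be a global minimizer.

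In the literature on concave penalties, the global minimizer usually serves as the benchmark. Zhang and Zhang (2012) and Loh and Wainwright (2015) gave conditions under which local solutions share its guarantees. For group penalties, Huang et al. (2012) asked when local solutions are close enough to global ones to select consistently. Kapetanios et al. (2026) gave an example in which the global minimizer is right and LLA is wrong. As for the number of iterations, one or two LLA steps reach the oracle estimator when the signals are strong (Zou and Li, 2008; Fan et al., 2014). Fan et al. (2018) used $O(\log\log d)$ steps, with $d$ predictors, to contract the estimation error.

A second line of work asks how weak a group of coefficients can be and still be found. Kolar et al. (2011) studied the normal means model. They found the LASSO preferable for sparse groups and the group LASSO for dense groups, and obtained their weakest guarantees for the supnorm. Selection by the Euclidean norm of a group was analyzed by Abramovich and Pensky (2019) and Butucea et al. (2023), and joint selection of groups and entries by Liu et al. (2025). The limits for detecting a sparse normal mean are known (Ingster, 1997; Baraud, 2002; Collier et al., 2017; Liu et al., 2021). Higher criticism adapts to unknown sparsity by examining many thresholds (Donoho and Jin, 2004).

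In this paper, we ask whether the global supSCAD minimizer is the solution one should want. We show that with many classes it is not. It can miss variables that LLA finds from the MLE, with a gap that is polynomial in $K$, and no change of the penalty function repairs it. We then construct a concave supnorm penalty for which LLA from the MLE reaches the limit of detection for every coefficient pattern, and we determine the order of the number of steps that this requires. The detection rates for sparse vectors come from the testing literature above. To our knowledge, the advantage of the local minimizer, the optimality of LLA and the lower bound on its number of steps are new.

Section 2 compares local and global minimizers and introduces the staircase penalty. Section 3 treats the initial point and the number of steps. Section 4 gives two examples, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

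## 2 Methodology

### 2.1 Concave Supnorm Penalties

Suppose that each of $K$ classes has $m$ observations, so that $n=mK$, and that $\mathbf x\sim N(\mu_k,I_d)$ in class $k$. The multinomial logistic model is then correct, with slopes $\beta^\star_{kj}=\mu_{kj}$. The regularity conditions in the Appendix require centered and bounded class means, $\log d\asymp\log K\to\infty$, and $m$ slightly larger than $K^5d^4$. Throughout,
$$L=\log K,\qquad M=\sqrt{K\log K}.$$

We measure coefficients in standard units, $\theta=\sqrt m\,\beta$. The column $\theta_{(j)}\in R^K$ belongs to predictor $j$, and $j=0$ is the intercept. A matrix $\theta$ is *feasible* if each column sums to zero. It *selects* the predictors $j\ge1$ with $\theta_{(j)}\ne0$. With $\mathcal L$ the negative multinomial log-likelihood, we consider
$$\min_{\theta\text{ feasible}}\ \mathcal L(\theta)+\sum_{j=1}^dJ(\|\theta_{(j)}\|_\infty),\qquad J(\eta)=\int_0^\eta w(x)\,dx,\tag{1}$$
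where $w$ is finite, nonnegative, nonincreasing and right-continuous. The supSCAD estimator with parameters $\lambda>0$ and $a>2$ corresponds to
$$w(\eta)=K\min\Big\{\sqrt m\,\lambda,\ \frac{(a\sqrt m\,\lambda-\eta)_+}{a-1}\Big\}.$$
Given $\theta^{(0)}$, LLA solves the convex problems
$$\theta^{(t)}=\arg\min_{\theta\text{ feasible}}\ \mathcal L(\theta)+\sum_{j=1}^d\omega_j\|\theta_{(j)}\|_\infty,\qquad \omega_j=w\big(\|\theta^{(t-1)}_{(j)}\|_\infty\big).\tag{2}$$

Our negative results already hold with one informative predictor. In the *one-variable model with signal $\vartheta$*, we have $\theta^\star_{(1)}=\vartheta$, $0<\|\vartheta\|_2\le K$, and $\theta^\star_{(j)}=0$ for $j\ge2$.

### 2.2 Local and Global Minimizers

**Theorem 1 (Global minimizers).** *Assume the regularity conditions, and consider a one-variable model with $\|\vartheta\|_2^2=o(M)$. With probability tending to 1, there is no nondecreasing function $J$, concave or not, for which a global minimizer of (1) selects the correct model.*

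The event in Theorem 1 covers all $J$ at once, so it covers every data-driven tuning rule. By contrast, the argument of Zou and Li (2008) and Fan et al. (2014) carries over to growing $K$ and gives the following.

**Lemma 1 (Oracle).** *Assume the regularity conditions. Fix $a>2$ and a sufficiently large constant $A$, and use supSCAD with $\lambda=A\sqrt{L/m}$. Suppose that $\|\theta^\star_{(j)}\|_\infty\ge(a+1)A\sqrt L$ for every informative predictor. With probability tending to 1, LLA from the MLE stops after one step at the MLE of the true submodel, and this point is a local minimizer of (1).*

Thus, when $L\ll\|\vartheta\|_\infty^2\le\|\vartheta\|_2^2\ll M$, LLA finds the oracle estimator, while solving (1) exactly gives a wrong model.

A simplified problem explains the difference. Take one column, drop the constraint, and replace the loss by $\frac12\|z-u\|_2^2$. Define
$$S(\eta;z)=\sum_{k=1}^K(|z_k|-\eta)_+,\qquad\eta\in R.$$
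A step with weight $\omega$ clips the entries of $z$ at the least level $\eta\ge0$ with $S(\eta;z)\le\omega$ (Liu et al., 2009). One objective function therefore gives three different tests.

- From the origin, LLA moves only if $\|z\|_1=S(0;z)>w(0)$.
- The global minimizer compares the areas $\int_0^\eta S$ and $\int_0^\eta w$.
- From the MLE, the clipping level descends from $\|z\|_\infty$ until it meets a point where $S\ge w$. It reaches zero if the whole curve $S$ lies below $w$.

The third test examines every threshold separately, as higher criticism does. The areas in the second test always include the low thresholds, where the noise of all $K$ classes accumulates and can hide a few large entries.

### 2.3 The Staircase Penalty & Optimal Selection

This picture suggests placing $w$ just above the curve $S$ of a noise variable. Let $\tau(\eta)=E(|N(0,1)|-\eta)_+$, and let $r$ be the largest integer with $2^{r-1}\le\sqrt L$. For a constant $A\ge2$, define the knots
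$$\eta_0=0,\qquad\eta_i=2^{i-1}\ \ (1\le i\le r),\qquad\eta_{r+1}=A\sqrt L.$$
The *staircase penalty* has derivative
$$w(\eta)=\begin{cases}K\tau(\eta_i)+AMe^{-\eta_i^2/8}&\text{if }\eta_i\le\eta<\eta_{i+1},\ 0\le i\le r,\\0&\text{if }\eta\ge\eta_{r+1}.\end{cases}\tag{3}$$
Like supSCAD, it is concave, linear near zero and eventually flat. It has one tuning constant.

We measure the strength of a variable by the Orlicz norm
$$\|\vartheta\|_{\rm sig}=\inf\Big\{x>0:\ \sum_{k=1}^K\big(e^{\vartheta_k^2/x^2}-1\big)\le M\Big\}.$$
If $\vartheta$ has $q$ nonzero entries, all of size $h$, then $\|\vartheta\|_{\rm sig}^2=h^2/\log(1+M/q)$.

**Theorem 2 (Selection).** *Assume the regularity conditions, and run LLA from the MLE with the penalty (3). For every sufficiently large constant $A$ there is a constant $C_A$ such that, with probability tending to 1, every iterate with $t\ge\frac12\log_2\log K+2$ satisfies:*

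1. *(Sparsity): $\theta^{(t)}_{(j)}=0$ for every predictor with $\theta^\star_{(j)}=0$.*
2. *(Detection): $\theta^{(t)}_{(j)}\ne0$ for every predictor with $\|\theta^\star_{(j)}\|_{\rm sig}\ge C_A$.*

Any number of predictors may be informative, each with its own pattern, and some may have coefficients $\beta^\star_{kj}$ of constant order. The next theorem shows that the condition in part 2 is optimal, up to a constant, for each individual pattern.

**Theorem 3 (Lower bound).** *Consider a one-variable model with $d\ge K^{1/\nu}$ and $\|\vartheta\|_{\rm sig}\le(8\nu)^{-1/4}$, where $\nu\ge1$. Relabel its classes and its predictors by independent uniformly random permutations. Then every selection rule, even one that knows $\vartheta$, finds the correct model with probability at most $K^{-1/(4\nu)}$.*

For a rule that treats classes and predictors symmetrically, the bound holds without relabeling.

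## 3 Computational Algorithms

### 3.1 The Initial Point

The origin is a convenient start, because the first step is then the convex supnorm estimator. The later steps cannot repair the selection made by that first step.

**Theorem 4 (Start at the origin).** *Assume the regularity conditions, and consider a one-variable model with $\sum_k\min(\vartheta_k^2,|\vartheta_k|)=o(M)$. With probability tending to 1, there is no penalty of the form (1) for which any LLA iterate from the origin selects the correct model.*

### 3.2 The Number of Steps

It is natural to ask whether a different penalty could achieve Theorem 2 in one or two steps, or whether SCAD could achieve it by running to convergence. Neither is possible.

**Theorem 5 (Steps and shape).** *Assume the regularity conditions. Run LLA from the MLE with a nonrandom penalty of the form (1), which may depend on $m$, $K$ and $d$.*

1. *(Steps): Let $t$ be nonrandom, with $1\le t\le\frac18\log_2L$. There is a one-variable model with $\|\vartheta\|_{\rm sig}\ge\frac16L^{1/(8t)}$ in which $\theta^{(t)}$ selects the correct model with probability at most $\frac12+o(1)$.*
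2. *(Shape): Suppose that $w$ is positive and concave on some interval $[0,\bar\eta)$ and zero afterwards, as it is for SCAD with any parameters. There is a one-variable model with $\|\vartheta\|_{\rm sig}\ge\frac1{12}\sqrt{L/\log L}$ in which, with probability tending to 1, all sufficiently late iterates select a wrong model.*

If $t=o(\log\log K)$, the signal strength in part 1 tends to infinity. Together with Theorem 2, this shows that $\log\log K$ is the exact order of the number of LLA steps needed for optimal selection.

## 4 Examples

**Example 1 (A signature variable).** The mean of one predictor is higher by $\Delta$ in one class than in all the others, and the remaining predictors are noise. Then $\|\vartheta\|_2^2\asymp\|\vartheta\|_1^2\asymp m\Delta^2$ and $\|\vartheta\|_{\rm sig}^2\asymp m\Delta^2/L$. Table 1 collects the consequences.

Table 1: Order of $m\Delta^2$ for consistent selection in Example 1.

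| Method | Order | Status | Source |
|---|---|---|---|
| Any symmetric rule | $\log K$ | necessary | Theorem 3 |
| LLA from the MLE, supSCAD or staircase | $\log K$ | sufficient | Lemma 1, Theorem 2 |
| Global minimizer, any $J$ | $\sqrt{K\log K}$ | necessary | Theorem 1 |
| LLA from the origin, any $J$ | $K\log K$ | necessary | Theorem 4 |

**Example 2 (A moderately sparse variable).** One predictor has mean $\Delta$ in $q/2$ classes, $-\Delta$ in another $q/2$ classes, and zero elsewhere. The staircase penalty selects it when $m\Delta^2\ge C_A^2\log(1+M/q)$, without knowing $q$. Let $q$ be the largest even integer not exceeding $M/L^4$. Then $m\Delta^2$ of order $\log\log K$ suffices. The proof of Theorem 5 shows that supSCAD, run to convergence from the MLE, still fails at $m\Delta^2=(\log K)/25$. Global minimizers fail whenever $m\Delta^2=o(\log^4K)$.

## 5 Discussion

For concave supnorm penalties, the initial point and the stopping rule determine which statistical test is applied to each variable. Our results support the advice of Li and Zhang (2021) to start at the MLE when the classes are large. They also show that searching further for a lower objective value can make selection worse.

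The results have several limits. They are asymptotic, the constants are not optimized, and the requirement on $m$ is probably stronger than necessary. We solve each convex problem (2) exactly, whereas Li and Zhang (2021) place LLA inside a Newton loop. The staircase penalty is calibrated for balanced classes and identity covariance. We do not know whether one penalty can be optimal for correlated predictors, and we have not treated the hinge loss.

## Appendix

### Regularity Conditions

The constants $R>0$, $\nu\ge1$ and $\kappa\in(0,1)$ are fixed.

1. The labels are fixed, each class has $m$ observations, and the $\mathbf x_i\sim N(\mu_{y_i},I_d)$ are independent.
2. $\sum_k\mu_k=0$ and $\max_k\|\mu_k\|_2\le R$.
3. $K\to\infty$, $K^{1/\nu}\le d\le K^\nu$, and $K^5d^4\le m^{1-\kappa}$.

Positive constants $c,C$ depend only on $R$ and $\nu$ unless stated otherwise. "W.h.p." means with probability tending to 1, uniformly over the models considered. We put $\delta=\sqrt{L/K}$, so that $K\delta=M$. We write $\mathrm{osc}(v)=\max_kv_k-\min_kv_k$, and $\psi_\eta(x)$ for the projection of $x$ onto $[-\eta,\eta]$.

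Let $\bar x_{kj}$ be the sample mean of predictor $j$ in class $k$. The variables $Z_{kj}=\sqrt m(\bar x_{kj}-\mu_{kj})$ are i.i.d. $N(0,1)$. Their columns are denoted by $Z_j$, and $z_j=\theta^\star_{(j)}+Z_j$. W.h.p., $\max_{k,j}|Z_{kj}|\le C\sqrt L$.

### Auxiliary Lemmas

Put $\ell_k=\exp(\mu_k^T\mathbf x-\|\mu_k\|_2^2/2)$ and $\bar\ell=K^{-1}\sum_k\ell_k$. The true class probabilities are $p_k=\ell_k/(K\bar\ell)$, and $\bar\ell\ge e^{-R^2/2}$ by Jensen's inequality. With $E_0$ denoting expectation under $N(0,I_d)$, define
$$\Pi_{kl}=K^{-1}E_0(\ell_k\ell_l/\bar\ell),\qquad H=I-\Pi,\qquad\gamma=e^{-R^2}.$$
The matrix $\Pi$ is symmetric and stochastic, so $H$ is positive semidefinite. We have $K\Pi_{kl}\le C$, and the Cauchy–Schwarz inequality gives $K\Pi_{kl}\ge(E_0\sqrt{\ell_k\ell_l})^2\ge\gamma$. Hence
$$\Pi'=\Pi-\gamma\mathbf 1\mathbf 1^T/K$$
has nonnegative entries, has row and column sums $1-\gamma$, and agrees with $\Pi$ on vectors that sum to zero.

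Let $\Gamma=K\sqrt d\log n$. Call predictor $j$ *weak* if $\|\theta^\star_{(j)}\|_\infty\le2\Gamma$. This includes all noise predictors.

**Lemma 2 (Expansion).** *The following hold w.h.p.*

1. *For all feasible $\theta$ with $\|\theta-\theta^\star\|_F\le\Gamma$ and all weak $j$,*
$$-\nabla_{(j)}\mathcal L(\theta)=Z_j+H(\theta^\star_{(j)}-\theta_{(j)})+e,\qquad\|e\|_\infty\le C\delta.$$
2. *Every problem (2) with weights $O(K\sqrt L)$ has a unique solution, and it lies within distance $\Gamma/2$ of $\theta^\star$.*
3. *In a one-variable model, every feasible $\theta$ with $\mathcal L(\theta)\le\mathcal L(0)$ lies within distance $\Gamma/2$ of $\theta^\star$, and part 2 holds for arbitrary weights. Moreover, the gradient in part 1 satisfies, up to a multiple of $\mathbf 1$,*
$$-\nabla_{(j)}\mathcal L(\theta)=z_j-\theta_{(j)}+e,\qquad\|e\|_\infty\le K^{-1/2}.\tag{4}$$

*Proof.* Consider at most $K^C$ functions $f$ whose moments of each fixed order are uniformly bounded in every class. Then w.h.p.
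$$\max_f\Big|n^{-1}\sum_i\{f(\mathbf x_i)-Ef(\mathbf x_i)\}\Big|\le C\sqrt{L/n}.\tag{5}$$
To see this, truncate at $n^{1/4}$. By Markov's inequality with a high moment, the truncation w.h.p. changes no summand, and it changes the means by $o(1/n)$. Bernstein's inequality and a union bound then give (5). Since $Kp_k\le e^{R^2/2}\ell_k$, (5) applies to bounded-degree products of the $Kp_k$, $x_j$ and $|x_j|$, where $x_0=1$.

At $\theta^\star$, the $(k,j)$ entry of $-\nabla\mathcal L$ is $Z_{kj}-V_{kj}$, where $Z_{k0}=0$ and
$$V_{kj}=\frac{\sqrt m}{n}\sum_i\big\{Kp_k(\mathbf x_i)x_{ij}-E[Kp_k(\mathbf x_i)x_{ij}]\big\}.$$
By (5), $\max|V_{kj}|\le C\delta$. In particular, $\|\nabla\mathcal L(\theta^\star)\|_F\le C\sqrt{KdL}=o(\Gamma)$.

The Hessian has entries $m^{-1}\sum_i\{p_kI(k=l)-p_kp_l\}x_{ij}x_{ij'}$, with the probabilities evaluated at $\mathbf x_i$ and $\theta$. Its expectation at $\theta^\star$ is
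$$\mathcal I_{kj,lj'}=E_0\big[\{\ell_kI(k=l)-\ell_k\ell_l/(K\bar\ell)\}x_jx_{j'}\big].$$
Put $\epsilon=\Gamma\sqrt{d\log n/m}$ and $\iota_{kl}=I(k=l)+1/K$. W.h.p. $\max_i\|\mathbf x_i\|_2\le C\sqrt{d\log n}$. On the ball $\|\theta-\theta^\star\|_F\le\Gamma$, each fitted probability is therefore $1+O(\epsilon)$ times the true one. By (5), the Hessian entries on the ball equal $\mathcal I_{kj,lj'}+O(\epsilon\iota_{kl})$.

Let $j$ be weak. If all $\mu_{kj}$ vanish, independence gives $\mathcal I_{kj,lj'}=H_{kl}I(j=j')$. In general, setting them to zero multiplies each $\ell_k$ by a factor between $\exp\{\pm C\epsilon(1+|x_j|)\}$. This changes $\mathcal I_{kj,lj'}$ and $H_{kl}$ by $O(\epsilon\iota_{kl})$, so the identity holds with that error. Integrating the Hessian from $\theta^\star$ to $\theta$ gives
$$-\nabla_{(j)}\mathcal L(\theta)=Z_j-V_j+H(\theta^\star_{(j)}-\theta_{(j)})+e',\tag{6}$$
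where
$$\|e'\|_\infty\le C\epsilon\sqrt d\,\Gamma=CK^2d^2(\log n)^{5/2}/\sqrt m=o(K^{-1/2}).$$
This proves part 1.

Let $U$ be a feasible matrix with rows $U_k$, and let $\tilde{\mathbf x}=(1,\mathbf x^T)^T$. The quadratic form of $\mathcal I$ at $U$ is
$$\frac1{2K}\sum_{k,l}E_0\Big[\frac{\ell_k\ell_l}{\bar\ell}\{(U_k-U_l)^T\tilde{\mathbf x}\}^2\Big].$$
Each expectation is at most $C\|U_k-U_l\|_2^2$. By Cauchy–Schwarz, it is at least
$$\big(E_0\sqrt{\ell_k\ell_l}\,|(U_k-U_l)^T\tilde{\mathbf x}|\big)^2\ge c\|U_k-U_l\|_2^2.$$
The last step holds because $\sqrt{\ell_k\ell_l}$ is at least $\sqrt\gamma$ times the likelihood ratio of $N((\mu_k+\mu_l)/2,I_d)$. The form thus lies between $c\|U\|_F^2$ and $C\|U\|_F^2$. The same holds for the Hessian on the ball, whose difference from $\mathcal I$ has operator norm $O(\epsilon d)=o(1)$. Convexity now gives
$$\mathcal L(\theta^\star+U)-\mathcal L(\theta^\star)\ge c\Gamma\|U\|_F\quad\text{whenever }\|U\|_F\ge\Gamma/2.\tag{7}$$
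With weights $O(K\sqrt L)$, the penalty changes by at most $O(K\sqrt{Ld})\|U\|_F=o(\Gamma)\|U\|_F$. Together with strict convexity on the ball, this proves part 2.

In a one-variable model, $\|\theta^\star\|_F\le2K$, so $\mathcal L(0)-\mathcal L(\theta^\star)=o(\Gamma^2)$. The first claims of part 3 follow from (7), by comparing the objective in (2) with its value at zero. Also $|\mu_{k1}|\le K/\sqrt m$, so the functions $(\sqrt m/K)(Kp_k-1)$ have bounded moments. Hence $K\Pi_{kl}=1+O(K/\sqrt m)$, and
$$\|\Pi(\theta^\star_{(j)}-\theta_{(j)})\|_\infty\le C\Gamma\sqrt{K/m}=o(K^{-1/2}).$$
By (5), $\mathrm{osc}(V_j)\le CK\sqrt{L/n}=o(K^{-1/2})$. Thus (6) gives (4). □

We record the optimality conditions for (2). Let $u$ be the column of a weak predictor in the solution, let $\omega$ be its weight, and put $\eta=\|u\|_\infty$. For some Lagrange multiplier $\alpha$, the vector
$$s=Z_j+H(\theta^\star_{(j)}-u)+e-\alpha\mathbf 1\tag{8}$$
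is a subgradient of $\omega\|\cdot\|_\infty$ at $u$. Consequently,
$$u=\psi_\eta(u+s),\qquad s^Tu=\omega\eta,\qquad\|s\|_1=S(\eta;u+s)\le\omega,\tag{9}$$
with equality in the last relation if $u\ne0$. In a one-variable model, (4) allows us to write $u+s=z_j+e-\alpha\mathbf 1$ with $\|e\|_\infty\le K^{-1/2}$.

If $\omega=0$, then $x=u-\theta^\star_{(j)}$ sums to zero and satisfies $x=\Pi'x+Z_j+e-\alpha\mathbf 1$. Since $\mathrm{osc}(\Pi'x)\le(1-\gamma)\mathrm{osc}(x)$, we obtain
$$\omega=0\quad\Longrightarrow\quad\|u-\theta^\star_{(j)}\|_\infty\le\gamma^{-1}\mathrm{osc}(Z_j+e)\le C_0\sqrt L.\tag{10}$$
We choose $C_0$ so that also $\|Z_j+e\|_\infty\le C_0\sqrt L$. By part 2 of Lemma 2, the column of a predictor that is not weak always has supnorm above $\Gamma$.

**Lemma 3 (Tails and centering).** *Put $D(\eta)=Me^{-\eta^2/8}$.*

1. *Let $Z\sim N(0,I_K)$, $0\le\eta\le\sqrt L$, and $|f_k(x)|\le(1+|x|)I(|x|\ge\eta-1)$. With probability at least $1-2K^{-\nu-3}$,*
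$$\Big|\sum_k\{f_k(Z_k)-Ef_k(Z_k)\}\Big|\le CD(\eta).$$
2. *Suppose that the empirical distribution function of $z\in R^K$ is uniformly within a sufficiently small $\epsilon$ of the normal distribution function $\Phi$. If $\eta>0$ and $\sum_k\psi_\eta(z_k+v_k)=0$, then*
$$\|v\|_\infty\le\mathrm{osc}(v)+C(1+\eta)\epsilon.$$

*Proof.* For part 1, we have $E(f_k^2e^{|f_k|})\le Ce^{-\eta^2/4}$. Take $x=\delta e^{\eta^2/8}\le1$. The log moment generating function of the centered sum at $\pm x$ is at most $CKx^2e^{-\eta^2/4}=CL$. Since $xD(\eta)=L$, Chernoff's bound gives the claim.

For part 2, let $h_\eta(x)=E\psi_\eta(N(0,1)+x)$. This function is odd and 1-Lipschitz, and its derivative is at least $c\min(\eta,1)$ on $[0,1+\eta]$. For any distribution function $F$, integration by parts gives
$$\Big|\int\psi_\eta(y+x)\,dF(y)-h_\eta(x)\Big|\le2\eta\|F-\Phi\|_\infty.\tag{11}$$
By monotonicity of $\psi_\eta$, it follows that $h_\eta(\min_kv_k)\le2\eta\epsilon$. For small $\epsilon$, this forces $\min_kv_k\le C(1+\eta)\epsilon$. Symmetrically, $\max_kv_k\ge-C(1+\eta)\epsilon$. □

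### Proof of Theorem 1

*Proof.* Let $\rho_\eta(x)=\max_{|y|\le\eta}(xy-y^2/2)$ be Huber's function, so that $\rho_\eta'=\psi_\eta$. Define $G$ by the first equality below; the second is Lagrange duality:
$$G(\eta;z)=\max_{\|u\|_\infty\le\eta,\ \mathbf 1^Tu=0}\Big(z^Tu-\frac12\|u\|_2^2\Big)=\min_\alpha\sum_k\rho_\eta(z_k-\alpha).$$
Put $\hat\eta=\min(\eta,1)$ and $g(\eta)=KE\rho_\eta(N(0,1))\ge cK\hat\eta$. All bounds below are uniform in $\eta>0$.

*The informative variable.* The function $x\mapsto E\rho_\eta(N(0,1)+x)$ is even, with second derivative at most $\hat\eta$. Hence $E\sum_k\rho_\eta(z_{k1})\le g(\eta)+\hat\eta\|\vartheta\|_2^2$.

Let $Q(x)=\#\{k:|z_{k1}|>x\}$. Then $\sum_k\rho_\eta(z_{k1})=\int_0^\infty\min(x,\eta)Q(x)\,dx$. This differs from its mean by at most $\hat\eta W$, where
$$W=\int_0^\infty(1+x)|Q(x)-EQ(x)|\,dx.$$
We have $\mathrm{Var}\,Q(x)\le\sum_ke^{-(x-|\vartheta_k|)^2/2}$. By Cauchy–Schwarz,
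$$EW\le\Big\{\int_0^\infty(1+x)^4\,\mathrm{Var}\,Q(x)\,dx\Big\}^{1/2}\le C(\sqrt K+\|\vartheta\|_2^2)=o(M).$$
Therefore
$$G(\eta;z_1)\le g(\eta)+o_p(M)\hat\eta.\tag{12}$$

*A typical noise vector.* Let $Z\sim N(0,I_K)$. The same argument gives $\sum_k\rho_\eta(Z_k)\ge g(\eta)-o_p(M)\hat\eta$. W.h.p. the empirical distribution function of $Z$ is within $\delta$ of $\Phi$, and $\|Z\|_\infty\le2\sqrt L$. By Lemma 3, the minimizing $\alpha$ satisfies $|\alpha|\le C(1+\eta)\delta$. By convexity and (11), replacing $0$ by $\alpha$ lowers the sum by at most
$$|\alpha|\,\Big|\sum_k\psi_\eta(Z_k)\Big|\le C\eta(1+\eta)L.$$
This is at most $CL^2\hat\eta$ when $\eta\le4\sqrt L$. For larger $\eta$, the minimizer is the mean $\bar Z$, and the reduction is $K\bar Z^2/2=O_p(1)$. Hence $G(\eta;Z)\ge g(\eta)-o_p(M)\hat\eta$.

*The largest noise vector.* Let $j^*$ maximize $\|Z_j\|_2$ over $j\ge2$. Cramér's theorem (Petrov, 1975, Chapter VIII) gives $P(\chi_K^2>K+x\sqrt{2K})\sim1-\Phi(x)$ for $0\le x=o(K^{1/6})$. Taking $x=\sqrt{L/\nu}$ shows that w.h.p. $\|Z_{j^*}\|_2^2\ge K+cM$.

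The direction of $Z_{j^*}$ is uniform. Giving it an independent $\chi_K$ length, we can write $Z_{j^*}=(1+\varepsilon)Z$, where $Z\sim N(0,I_K)$ and w.h.p. $\varepsilon\ge c\delta$. The definition of $G$ gives $G(\eta;(1+\varepsilon)Z)\ge(1+\varepsilon)G(\eta;Z)$. Thus, in any one-variable model, w.h.p.
$$G(\eta;z_{j^*})\ge g(\eta)+cM\hat\eta\quad\text{for all }\eta>0.\tag{13}$$

*The exchange.* Suppose that a global minimizer selects only predictor 1, with column $u$ and $\eta=\|u\|_\infty>0$. Its loss is at most $\mathcal L(0)$, so it lies within $\Gamma/2$ of $\theta^\star$. The segment on which $u$ shrinks to zero stays within $\Gamma/2+K$ of $\theta^\star$. By (4), deleting $u$ raises the loss by at most
$$z_1^Tu-\tfrac12\|u\|_2^2+\|u\|_2.$$
This quantity is nonnegative by optimality. Hence $\|u\|_2\le2\|z_1\|_2+2\le C\sqrt K$, and so $\|u\|_2\le C\sqrt K\hat\eta$.

After deleting $u$, insert in column $j^*$ the maximizer that defines $G(\eta;z_{j^*})$. Its Euclidean norm is likewise at most $C\sqrt K\hat\eta$. The two changes together do not increase the penalty. By (4), (12) and (13), they change the loss by at most
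$$G(\eta;z_1)-G(\eta;z_{j^*})+C\sqrt K\hat\eta<0.$$
This is a contradiction. None of the events used depends on $J$. □

### Proof of Lemma 1

*Proof.* Take $A>C_0$. The MLE solves (2) with zero weights. By (10), the first step gives weight zero to every informative predictor and weight $KA\sqrt L$ to every noise predictor. If a noise column $u$ were nonzero after this step, (8) and (9) would give
$$KA\sqrt L\,\eta=s^Tu\le(Z_j+e)^Tu\le KC_0\sqrt L\,\eta,$$
which is impossible. Hence $\theta^{(1)}$ is the MLE of the true submodel.

By (10) again, its informative columns have supnorm above $aA\sqrt L$, so the weights do not change. Near $\theta^{(1)}$, the objectives (1) and (2) differ by a constant. Thus $\theta^{(1)}$ is a local minimizer of (1). □

### Proof of Theorem 2

*Proof.* Write $w_i=w(\eta_i)$, and take $A>C_0$. Since $w_0=K\sqrt{2/\pi}+o(K)$, Lemma 2 applies to every iterate. It suffices to consider weak predictors. We fix one and drop the index $j$, so that $\theta^\star$ and $Z$ now denote its columns. The concentration bounds below concern polynomially many nonrandom choices of functions. They hold w.h.p. for all predictors and all knots together.

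*Part 1.* Suppose that $\theta^\star=0$, and that a step with weight $\omega$ returns $u\ne0$, with $\eta=\|u\|_\infty$. By (8) and (9),
$$u=\psi_\eta(Z+v),\qquad v=\Pi'u+e-\alpha\mathbf 1,\qquad\omega=S(\eta;Z+v).$$
Weight the entries of $Z$ either uniformly or by a row of $\Pi$. All weights are at most $C/K$. Hoeffding's inequality at the points $\Phi^{-1}(l/K)$ shows that each of these empirical distribution functions is uniformly within $C\delta$ of $\Phi$. Since $\Pi'$ has nonnegative entries, (11) gives
$$(1-\gamma)h_\eta(\min_lv_l)-C\eta\delta\le(\Pi'u)_k\le(1-\gamma)h_\eta(\max_lv_l)+C\eta\delta.$$
It follows that $\mathrm{osc}(v)\le(1-\gamma)\mathrm{osc}(v)+C(1+\eta)\delta$. As $u$ sums to zero, Lemma 3 yields $\|v\|_\infty\le C_1(1+\eta)\delta$.

Suppose that $\eta\ge\eta_i$ for some $0\le i\le r$. Put $\eta_i'=\eta_i-C_1(1+\eta_i)\delta\ge\eta_i-1$. By Lemma 3,
$$\omega\le S(\eta_i';Z)\le K\tau(\eta_i')+CD(\eta_i)\le K\tau(\eta_i)+C_2D(\eta_i).$$
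The last step uses
$$K\{\tau(\eta_i')-\tau(\eta_i)\}\le C_1M(1+\eta_i)P(|N(0,1)|\ge\eta_i-1).$$
The constant $C_2$ does not depend on $A$. For $A>C_2$, we conclude that $\omega<w_i$.

If the current supnorm is below $\eta_{i+1}$, the next weight is at least $w_i$. The next column is therefore zero or has supnorm below $\eta_i$. By (10), the initial supnorm is below $\eta_{r+1}$. Hence the column is zero from step $r+1\le\frac12\log_2L+2$ onwards.

*Part 2.* Constants may now depend on $A$. Suppose that the column is zero in some iterate. We show that $\|\theta^\star\|_{\rm sig}\le C$.

For each $0\le i\le r+1$, consider the first iterate whose column $u$ has $\|u\|_\infty\le\eta_i$. It was computed with a weight of at most $w_i$. For $i=r+1$ this weight is zero, so (10) gives $\|\theta^\star\|_\infty\le C\sqrt L$. Put $b=H\theta^\star$. Then $b$ is nonrandom, sums to zero, and satisfies $\|b\|_\infty\le C\sqrt L$. For $i\le r$, we have
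$$s=Z+b-Hu+e-\alpha\mathbf 1,\qquad\|u\|_\infty\le\eta_i,\qquad\|s\|_1\le K\tau(\eta_i)+AD(\eta_i).\tag{14}$$
Summing the coordinates gives $|\alpha|+\|e\|_\infty\le\sqrt{2/\pi}+o(1)\le1$.

First take $i=0$, so that $u=0$. The function $\chi(x)=E|N(0,1)+x|-\tau(0)$ is even, convex and of order $\min(x^2,|x|)$. Gaussian concentration on a $\delta$-net of $[-1,1]$ gives, uniformly in $|\alpha|\le1$,
$$\|Z+b-\alpha\mathbf 1\|_1\ge K\tau(0)+\sum_k\chi(b_k-\alpha)-CM.$$
By (14), $\sum_k\chi(b_k-\alpha)\le CM$. Jensen's inequality then gives $K\chi(\alpha)\le CM$. Since $\chi(x+y)\le C\{\chi(x)+\chi(y)\}$,
$$\sum_k\min(b_k^2,|b_k|)\le CM.\tag{15}$$

Next take $1\le i\le r$, and write $\eta=\eta_i$ and $D=D(\eta_i)$. Define
$$B=\{k:|b_k|>10\eta\},\qquad\zeta_k=\mathrm{sgn}(Z_k)\,I(|Z_k|>\eta,\ k\notin B).$$
A Gaussian tail bound gives $\sum_{k\in B}\mathrm{sgn}(b_k)Z_k\ge-C\sqrt{L|B|}\ge-|B|-CD$. Since $\|Hu\|_\infty\le2\eta$,
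$$\sum_{k\in B}|s_k|\ge\sum_{k\in B}\mathrm{sgn}(b_k)s_k\ge(8\eta-2)|B|-CD\ge6|B|-CD.$$
For the other coordinates,
$$\sum_{k\notin B}|s_k|\ge\zeta^Ts\ge\sum_{k\notin B}(|Z_k|-\eta)_+-|b^T\zeta|-\eta\|\Pi\zeta\|_1-|\mathbf 1^T\zeta|-C\delta\|\zeta\|_1.$$
We bound each term by Lemma 3.

- The first term is at least $K\tau(\eta)-|B|-CD$.
- The sums $b^T\zeta$, $\mathbf 1^T\zeta$ and $K\eta(\Pi\zeta)_l$ have mean zero, with summands bounded by $C|Z_k|I(|Z_k|>\eta)$. Each is at most $CD$ in absolute value. Averaging over $l$ gives $\eta\|\Pi\zeta\|_1\le CD$.
- Finally, $\delta\|\zeta\|_1\le Me^{-\eta^2/2}+CD\le CD$.

Thus $\|s\|_1\ge K\tau(\eta)+5|B|-CD$. Comparing with (14),
$$\#\{k:|b_k|>10\eta_i\}\le CMe^{-\eta_i^2/8},\qquad1\le i\le r.\tag{16}$$

If $|b_k|>10$, let $i\le r$ be the largest index with $|b_k|>10\eta_i$. Then $|b_k|\le C\eta_i$; for $i=r$ this follows from $\|b\|_\infty\le C\sqrt L$. By (15) and (16), for $x\ge10$,
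$$\sum_k(e^{b_k^2/x^2}-1)\le CM\Big\{x^{-2}+\sum_{i\ge0}e^{-4^i/8}\big(e^{C4^i/x^2}-1\big)\Big\}.$$
The expression in braces tends to zero as $x\to\infty$. Hence $\|b\|_{\rm sig}\le C$.

Finally, $\theta^\star=b+\Pi'\theta^\star$. By Birkhoff's theorem, $\Pi'$ is $1-\gamma$ times an average of permutation matrices. The norm is invariant under permutations, so $\|\theta^\star\|_{\rm sig}\le\|b\|_{\rm sig}/\gamma\le C$. □

### Proof of Theorem 3

*Proof.* We use the second moment method (Ingster, 1997; Baraud, 2002). The vectors $z_j$ are sufficient. Let $\pi$ be a uniform permutation, and let $\Lambda$ be the likelihood ratio of the mixture of the laws $N(\vartheta_\pi,I_K)$ to $N(0,I_K)$. Under the latter law,
$$E\Lambda^2=E_\pi\exp\Big(\sum_k\vartheta_k\vartheta_{\pi(k)}\Big).$$
The coordinates of a randomly permuted vector are negatively associated (Joag-Dev and Proschan, 1983). In particular, $E\prod_kf_k(\vartheta_{\pi(k)})\le\prod_kEf_k(\vartheta_{\pi(k)})$ for nonnegative functions that are all nondecreasing or all nonincreasing. Separating the positive and negative $\vartheta_k$ by Cauchy–Schwarz gives
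$$E\Lambda^2\le\prod_k\Big(K^{-1}\sum_le^{2\vartheta_k\vartheta_l}\Big)^{1/2}.$$
Since $\sum_l\vartheta_l=0$ and $e^x-1-x\le x^2e^{|x|}/2$,
$$\log E\Lambda^2\le\frac1{2K}\sum_{k,l}\big(e^{2\vartheta_k\vartheta_l}-1-2\vartheta_k\vartheta_l\big)\le\frac1K\Big(\sum_k\vartheta_k^2e^{\vartheta_k^2}\Big)^2.$$
Put $\sigma=\|\vartheta\|_{\rm sig}$, so that $2\sigma^2\le1$. By convexity,
$$\sum_k\vartheta_k^2e^{\vartheta_k^2}\le\sum_k(e^{2\vartheta_k^2}-1)\le2\sigma^2M.$$
Hence $\log E\Lambda^2\le4\sigma^4L\le L/(2\nu)$. With expectations taken under pure noise, the probability of correct selection is at most
$$d^{-1}E\max_j\Lambda(Z_j)\le(E\Lambda^2/d)^{1/2}\le K^{-1/(4\nu)}.\qquad\square$$

### Proof of Theorem 4

*Proof.* Let $T(z)=\min_\alpha\|z-\alpha\mathbf 1\|_1=\lim_{\eta\downarrow0}G(\eta;z)/\eta$. By (13), w.h.p. $T(z_{j^*})\ge K\tau(0)+cM$. On the other hand,
$$T(z_1)\le\|z_1\|_1=K\tau(0)+\sum_k\chi(\vartheta_k)+O_p(\sqrt K)=K\tau(0)+o_p(M).$$
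By (4) and (9), a zero column in a solution of (2) requires $\omega_j\ge T(z_j)-\sqrt K$. A nonzero column satisfies $\omega_j\eta\le(z_j+e)^Tu$, and so requires $\omega_j\le T(z_j)+\sqrt K$.

If predictor 1 ever enters, it first does so with weight $w(0)$. Then
$$w(0)\le T(z_1)+\sqrt K<T(z_{j^*})-\sqrt K.$$
No weight exceeds $w(0)$, so the noise predictor $j^*$ is selected at every step $t\ge1$. □

### Proof of Theorem 5

*Proof.* Put $\varepsilon_1=L^{1/8}K^{-1/2}$ and $\varepsilon_2=L^{1/4}K^{-1/2}$.

*Step 1: scalar bounds for the iterates.* Call $z$ *regular* if $\|v\|_\infty\le\varepsilon_1(1+\eta)$ whenever $\eta>0$, $\mathrm{osc}(v)\le2K^{-1/2}$ and $\sum_k\psi_\eta(z_k+v_k)=0$. Define the nonincreasing functions
$$S^\pm(\eta;z)=S\big(\eta\mp\varepsilon_1(1+\eta);z\big).$$
Suppose that $z_j$ is regular, and that a step with weight $\omega$ returns a column of supnorm $\eta'$. We claim that
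$$S^-(\eta';z_j)\le\omega,\qquad S^+(\eta;z_j)>\omega\ \text{ for }0\le\eta<\eta'.\tag{17}$$
If $\eta'>0$, both statements follow from $\omega=S(\eta';z_j+v)$ and $\|v\|_\infty\le\varepsilon_1(1+\eta')$. The second is strict because some entry of $z_j+v$ has absolute value at least $\eta'$.

If $\eta'=0$, then $\omega\ge\|z_j+e-\alpha\mathbf 1\|_1$. For $\eta>0$, let $\alpha_\eta$ minimize $\sum_k\rho_\eta(z_{kj}+e_k-\alpha)$ over $\alpha$. Since $\eta(|x|-\eta)_+\le\rho_\eta(x)\le\eta|x|$, regularity gives
$$\omega\ge S(\eta;z_j+e-\alpha_\eta\mathbf 1)\ge S^-(\eta;z_j).$$
Letting $\eta\downarrow0$ completes the proof of (17).

Define recursively
$$\xi_0^\pm(z)=\min\{\eta\ge0:S^\pm(\eta;z)=0\},\qquad\xi_t^\pm(z)=\min\{\eta\ge0:S^\pm(\eta;z)\le w(\xi_{t-1}^\pm(z))\}.$$
Since $w$ is nonincreasing, induction and (17) show that, for regular $z_j$,
$$\xi_t^-(z_j)\le\|\theta^{(t)}_{(j)}\|_\infty\le\xi_t^+(z_j)\quad\text{for all }t.\tag{18}$$
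Regularity and the $\xi_t^\pm$ are invariant under permutations of $z$.

*Step 2: the signals.* Let $2\sqrt{\log L}\le a_0<\dots<a_N=\sqrt L$ be a geometric sequence with ratio $\varrho\ge2$. For $1\le i\le N$, let $q_i$ be the largest even integer not exceeding $Me^{-a_{i-1}^2}$. Since $a_{i-1}^2\le L/4$, we have $q_i\ge K^{1/4}$ for large $K$.

Let $\vartheta^{(i)}$ have $q_i/2$ entries equal to $a_i/5$, as many equal to $-a_i/5$, and zeros elsewhere. Then
$$\|\vartheta^{(i)}\|_{\rm sig}=(1+o(1))\varrho/5\ge\varrho/6.$$

*Step 3: a comparison vector.* Let $Z\sim N(0,I_K)$. Independently, form a set $F$ by including each class with probability $p=2q_1/K=o(K^{-1/2})$. W.h.p. $q_1\le|F|\le3q_1$. On this event, place the nonzero entries of each $\vartheta^{(i)}$ inside $F$, and put $z^{(i)}=Z+\vartheta^{(i)}$. Up to a permutation, $z^{(i)}$ has the law of $z_1$ in the model with signal $\vartheta^{(i)}$. Define
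$$z_k^\circ=\begin{cases}\frac43Z_k&\text{if }k\in F,\\Z_k&\text{otherwise},\end{cases}\qquad z^\dagger=(1+\varepsilon_2)z^\circ.$$
The empirical distribution functions of $z^\circ$ and of all $z^{(i)}$ are within $O_p(K^{-1/2})$ of $\Phi$. By Lemma 3, applied after rescaling in the case of $z^\dagger$, the vectors $z^\dagger$ and $z^{(i)}$ are w.h.p. all regular. We claim that w.h.p., for all $i$,
$$S^+(\eta;z^{(i)})\le S^-(\eta;z^\dagger)\quad\text{for all }\eta\in[0,\infty)\setminus(a_{i-1},a_i).\tag{19}$$

First,
$$S^-(\eta;z^\dagger)=(1+\varepsilon_2)\,S\Big(\frac{\eta+\varepsilon_1(1+\eta)}{1+\varepsilon_2};z^\circ\Big)\ge\Big(1+\frac{\varepsilon_2}2\Big)S^+(\eta;z^\circ).\tag{20}$$
For $\eta\ge1$, this holds because $\varepsilon_1=o(\varepsilon_2)$ makes the displayed level at most $\eta-\varepsilon_1(1+\eta)$. For $\eta<1$, the change of level costs at most $4K\varepsilon_1$, while $S^+(\eta;z^\circ)\ge S(1;Z)\ge cK$.

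If $\eta\ge a_i$, only entries with $|z_k^{(i)}|\ge4a_i/5$ contribute to $S^+(\eta;z^{(i)})$. Such an entry has $|Z_k|\ge3a_i/5$, and hence $|z_k^{(i)}|\le|z_k^\circ|$. Thus (20) gives (19).

If $\eta\le a_{i-1}$, then $S^+(\eta;z^{(i)})\le S^+(\eta;z^\circ)+q_ia_i/5$. By Lemma 3, $S(a_{i-1};Z)\ge K\tau(a_{i-1})/2$. Also $\tau(x)\ge e^{-2x^2/3}$ for large $x$. Since $a_{i-1}^2\ge4\log L$,
$$\frac{\varepsilon_2}2S^+(\eta;z^\circ)\ge\frac14\sqrt K\,e^{-2a_{i-1}^2/3}\ge\frac15L\sqrt K\,e^{-a_{i-1}^2}\ge\frac{q_ia_i}5.$$
Again (20) gives (19).

*Step 4: noise can imitate $z^\dagger$.* For $\sigma^2<2$, the chi-square divergence of $N(0,\sigma^2)$ from $N(0,1)$ is $\{1-(\sigma^2-1)^2\}^{-1/2}-1$. The entries of $z^\dagger$ are i.i.d. Since $16/9<2$, each has divergence at most $C(\varepsilon_2+p)^2\le C\sqrt L/K$. By Cauchy–Schwarz, every Borel set $\mathcal E$ satisfies
$$P(Z\in\mathcal E)\ge e^{-C\sqrt L}P(z^\dagger\in\mathcal E)^2.$$
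There are at least $K^{1/\nu}-1$ independent noise columns. Consequently,
$$\text{either }P(z^\dagger\in\mathcal E)\le1/L,\quad\text{or w.h.p. some noise column }z_j\text{ lies in }\mathcal E.\tag{21}$$

*Part 1.* Take $a_0=L^{1/4}$ and $N=2t$, so that $\varrho=L^{1/(8t)}\ge2$. Let $\mathcal E$ be the set of regular $z$ with $\xi_t^-(z)>0$. In the second case of (21), a noise variable is selected w.h.p., by (18).

In the first case, w.h.p. $\xi_t^-(z^\dagger)=0$. The points $\xi_0^-(z^\dagger),\dots,\xi_t^-(z^\dagger)$ then miss at least $t$ of the $2t$ intervals $(a_{i-1},a_i)$. For each missed interval, (19) and induction give $\xi_{t'}^+(z^{(i)})\le\xi_{t'}^-(z^\dagger)$ for all $t'\le t$. In particular, $\xi_t^+(z^{(i)})=0$. Averaging over $i$, there is a nonrandom index for which this happens with probability at least $\frac12-o(1)$. By (18), the informative variable of that model is dropped with probability at least $\frac12-o(1)$.

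*Part 2.* Take $a_0=2\sqrt{\log L}$ and $N=1$, so that $\varrho=\frac12\sqrt{L/\log L}$. Let $\mathcal E$ be the set of regular $z$ with $S^-(0;z)>w(0)$ or $\xi_0^-(z)\ge\bar\eta$. On $\mathcal E$, we have $\xi_t^->0$ for all $t$. In the second case of (21), a noise variable is therefore selected at every step.

In the first case, w.h.p. $\xi_0^-(z^\dagger)<\bar\eta$ and $S^-(0;z^\dagger)<w(0)$, since equality in the latter has probability zero. Also $\xi_0^-(z^\dagger)\ge\sqrt L$ w.h.p., because $\|Z\|_\infty=(1+o_p(1))\sqrt{2L}$. By (19),
$$S^+(0;z^{(1)})<w(0),\qquad\xi_0^+(z^{(1)})<\bar\eta.$$
The function $w-S^+(\cdot\,;z^{(1)})$ is concave on $[0,\xi_0^+(z^{(1)})]$ and positive at both endpoints. It is thus at least some $h>0$ on this interval. Since $S^+$ is $K$-Lipschitz, $\xi_t^+\le(\xi_{t-1}^+-h/K)_+$. By (18), the informative variable is eventually dropped and never returns. □
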